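# A short proof of the approximation property of the continuous stochastic gradient method for bounded, almost everywhere continuous gradients

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 90C26.

*Key words and phrases.* Chance constraints, continuous stochastic gradient, spherical-radial decomposition.

**Abstract.** Bernhard, Heitsch, Henrion, Liers, Stingl, Uihlein and Zipf showed that the gradient error of the Continuous Stochastic Gradient method vanishes almost surely for piecewise Lipschitz sample gradients. We give a short, self-contained proof based on one hitting-time identity and dominated convergence. It requires a compact design set, a continuous full gradient equal to the mean sample gradient, and sample gradients that are bounded and, at each design, jointly continuous almost everywhere. The bound is used, but not listed as a hypothesis, in the original proof, and we show that the statement is false if it is omitted. We apply the result to the Gaussian Spherical-Radial Decomposition of moving convex sets, under a condition on the position of the mean at the accumulation points of the iterates.

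## 1 Introduction

An optimization problem with a *chance constraint* can be written as

$$\min_{x\in\mathcal X}\ g_0(x)\qquad\text{s.t.}\qquad \varphi(x):=\mathbb P\big(g(x,\xi)\le 0\big)\ge p, \tag{P}$$

where $x$ is a design, $\xi$ a random vector and $p$ a prescribed probability; see [9] for background. Usually $\varphi$ and $\nabla\varphi$ have to be estimated from samples.

The *Continuous Stochastic Gradient* (CSG) method [8] does so by integrating a nearest neighbor model built from all past samples. Its analysis rests on the *approximation property*: the error of this estimate tends to zero almost surely. For bounded, globally Lipschitz sample gradients, this is [6, Lemma 4.6]. Lipschitz continuity also underlies the recent rates for a corrected version of CSG [5]. For chance constraints, such regularity was obtained in [2] by smoothing.

Bernhard et al. [1] replace smoothing by the *Spherical-Radial Decomposition* (SRD), whose sample gradients may jump. Their main result, [1, Proposition 4.1], extends the approximation property to piecewise Lipschitz gradients. Its proof imports an estimate for nearest neighbor distances [6, Lemma 4.5]. It then uses a finite cover of $\mathcal X$, a Lebesgue number, compact inner approximations of the Lipschitz pieces with a common safety margin, and a three-part splitting of the error.

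Our proof needs neither the imported estimate nor these constructions. We pass to a convergent subsequence of the designs. Only the discontinuities at the limit design then matter, and dominated convergence disregards them. The same argument allows piecewise Lipschitz continuity to be weakened to continuity almost everywhere.

The ingredients have precedents. Combining convergence of nearest neighbors with dominated convergence goes back to Cover and Hart [3]; see [4, 7] for dependent samples. Singling out the balls that the designs visit infinitely often is an idea from [6]. Our hitting-time identity is the familiar computation behind Wald's identity and the conditional Borel–Cantelli lemma. The contribution is to show that, along subsequences, these ideas suffice.

Two statements of [1] need qualification. First, the proof of its Proposition 4.1 uses a uniform bound on the sample gradients that does not follow from the listed hypotheses. We make this bound explicit, in a weaker form, and show that the proposition fails without it. Second, the application to moving convex sets in [1, Section 4.1] is not valid for every position of the mean. We prove it when, at every accumulation point of the designs, the mean is interior to the set or the set is a polytope whose facet hyperplanes avoid the mean. We also give a counterexample to the unrestricted claim.

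## 2 Basic components

### 2.1 Spherical-radial decomposition

A standard Gaussian vector in $\mathbb R^d$ factors as $\xi=rv$. Here $v$ has the uniform law $\mu$ on $\mathbb S^{d-1}$, and the independent radius $r$ has the Chi law $\nu$, with distribution function $F$. With $K_x:=\{z: g(x,z)\le0\}$, this gives

$$\varphi(x)=\int_{\mathbb S^{d-1}}\phi(x,v)\,\mu(\mathrm dv),\qquad \phi(x,v):=\nu\big(\{r\ge0: rv\in K_x\}\big). \tag{1}$$

Gradient formulae based on (1) are developed in [10].

### 2.2 Continuous stochastic gradient method

More generally, let $\mu$ be a Borel probability measure with $\operatorname{supp}\mu\subseteq\mathcal Z\subseteq\mathbb R^{d_\zeta}$, and let $\varphi(x)=\int\phi(x,\zeta)\,\mu(\mathrm d\zeta)$. Write $h:=\nabla_x\phi$, with $h:=0$ where this gradient does not exist. As in [1, Section 2.2], the method presupposes the identity

$$\nabla\varphi(x)=\int h(x,\zeta)\,\mu(\mathrm d\zeta). \tag{2}$$

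In iteration $n$, the current design $x_n\in\mathcal X$ is paired with a fresh sample $\zeta_n\sim\mu$, independent of $(x_1,\dots,x_n,\zeta_1,\dots,\zeta_{n-1})$. Fix any norm on the product space. Let $y_n(\zeta)$ be the point nearest to $(x_n,\zeta)$ among $(x_1,\zeta_1),\dots,(x_n,\zeta_n)$, with ties resolved by the smallest index. The CSG estimates of $\nabla\varphi(x_n)$ and $\varphi(x_n)$ are

$$\hat G_n:=\int h\big(y_n(\zeta)\big)\,\mu(\mathrm d\zeta),\qquad \hat J_n:=\int\phi\big(y_n(\zeta)\big)\,\mu(\mathrm d\zeta).$$

Both are convex combinations of stored evaluations.

### 2.3 The penalized iteration

Following [1], the constraint in (P) is replaced by the penalty $\frac\lambda2\max\{0,p-\varphi\}^2$. With step sizes $\tau_n$ and the Euclidean projection $\mathcal P_{\mathcal X}$ onto a compact convex set $\mathcal X$, the iteration is

$$x_{n+1}=\mathcal P_{\mathcal X}\Big(x_n-\tau_n\big(\nabla g_0(x_n)-\lambda\max\{0,p-\hat J_n\}\,\hat G_n\big)\Big). \tag{3}$$

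Only the counterexamples use (3). The convergence results hold for any rule that selects $x_n$ before $\zeta_n$ is drawn.

## 3 The approximation property without Lipschitz continuity

**Assumption 1.** *(Regularity of $\mathcal X$) The set $\mathcal X\subseteq\mathbb R^{d_x}$ is compact.*

**Assumption 2.** *(Regularity of $\varphi$ and $\phi$) For every $x\in\mathcal X$:*

1. *$\nabla\varphi$ is continuous at $x$, and (2) holds.*
2. *For $\mu$-almost every $\zeta$, the function $h$ is jointly continuous at $(x,\zeta)$.*

The exceptional null set may depend on $x$. For comparison, the hypotheses of [1, Proposition 4.1], besides the standing identity (2), are as follows.

> **(B)** $\mathcal X$ is compact and convex, $\mathcal Z$ is bounded, and $\nabla\varphi$ is Lipschitz. There are constants $N,L$ with the following property. For all $\varepsilon>0$ and $x\in\mathcal X$, there exist $\delta>0$, a closed set $\mathcal M\subseteq\mathcal Z$ with $\mu(\mathcal M)<\varepsilon$, and a partition of $\mathcal Z\setminus\mathcal M$ into open sets $\mathcal O_1,\dots,\mathcal O_N$, such that $\nabla_x\phi$ exists and is $L$-Lipschitz on each $\mathcal B_\delta(x)\times\mathcal O_j$.

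Under (B), the set of $\zeta$ for which $h$ is discontinuous at $(x,\zeta)$ lies in a set $\mathcal M$ of measure less than $\varepsilon$, for every $\varepsilon>0$. It is therefore null, and Assumptions 1 and 2 hold. Thus the next result contains [1, Proposition 4.1], with the gradient bound from its proof made explicit.

**Proposition 3.1.** *(Approximation property) Under Assumptions 1 and 2,*

$$\|\nabla\varphi(x_n)-\hat G_n\|\to0$$

*almost surely on the event $\{\sup_k\|h(x_k,\zeta_k)\|<\infty\}$. In particular, if $h$ is bounded, the convergence holds almost surely.*

*Proof.* **Step 1: the samples.** Let $U\subseteq\mathbb R^{d_x}$ and $V\subseteq\mathbb R^{d_\zeta}$ be open balls with rational centers and radii, with $\mu(V)>0$. Let $\sigma\le\infty$ be the first index $k$ with $(x_k,\zeta_k)\in U\times V$. The event $\{\sigma\ge k,\ x_k\in U\}$ is independent of $\zeta_k$, so

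$$\mu(V)\ \mathbb E\big[\#\{k\le\sigma: x_k\in U\}\big]=\sum_{k\ge1}\mu(V)\,\mathbb P(\sigma\ge k,\ x_k\in U)=\sum_{k\ge1}\mathbb P(\sigma=k)\le1 .$$

Hence, almost surely, if $x_k\in U$ infinitely often, then $\sigma<\infty$. There are only countably many pairs $(U,V)$. Therefore, on one event of probability one,

$$\inf_k\|(x_k,\zeta_k)-(x^*,\zeta)\|=0\quad\text{for all accumulation points $x^*$ of $(x_n)$ and all }\zeta\in\operatorname{supp}\mu. \tag{4}$$

**Step 2: the limit.** Fix a run that satisfies (4) and has bounded gradient samples. By compactness, it suffices to show that the error vanishes along every subsequence on which $x_n$ converges, say to $x^*$. Let $n$ run through such a subsequence, and let $\zeta\in\operatorname{supp}\mu$. Each fixed sample $(x_k,\zeta_k)$ is a candidate for $y_n(\zeta)$ once $n\ge k$. Thus

$$\limsup_n\|y_n(\zeta)-(x_n,\zeta)\|\le\inf_k\|(x_k,\zeta_k)-(x^*,\zeta)\|=0,$$

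that is, $y_n(\zeta)\to(x^*,\zeta)$. By Assumption 2, $h(y_n(\zeta))\to h(x^*,\zeta)$ for $\mu$-almost every $\zeta$. These functions are bounded in norm by $\sup_k\|h(x_k,\zeta_k)\|$, so dominated convergence yields

$$\hat G_n\to\int h(x^*,\zeta)\,\mu(\mathrm d\zeta)=\nabla\varphi(x^*)=\lim_n\nabla\varphi(x_n).\qquad\square$$

**Remark 3.1.** The proof uses Assumption 2 only at the accumulation points of the run. It does not use that $h$ is a gradient, so it also applies with $(\phi,\varphi,\hat J_n)$ in place of $(h,\nabla\varphi,\hat G_n)$.

This completes the proof of the main result. The rest of the paper concerns its hypotheses and its application.

### 3.1 The bound cannot be omitted

The proof in [1] estimates the gradient error on each discarded set by $2C$ times the measure of that set, with one constant $C$ throughout. This is where the gradient bound enters. In [6, Assumption 2.3], the bound is an explicit hypothesis. The following example shows that (B) and (2) alone do not give the conclusion.

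**Example 3.1.** Let $\mathcal X=\mathcal Z=[0,1]$, let $\mu$ be Lebesgue measure, and use the Euclidean norm or the sum norm. Put $c_n:=2^{n^2}$ and consider the rhombi

$$D_n:=\big\{(x,\zeta): 4c_n|x-2^{-n}|+|2n\zeta-1|<1\big\}.$$

Their closures have disjoint projections onto the $x$-axis. Define

$$\phi(x,\zeta):=\tfrac12+c_n(x-2^{-n})\operatorname{sign}(2n\zeta-1)\quad\text{on }D_n,\qquad \phi:=\tfrac12\quad\text{elsewhere}.$$

Then $\frac14\le\phi\le\frac34$. By symmetry, $\varphi\equiv\frac12$ and (2) holds.

We check (B) with $N=4$. For $x>0$, the segment $\{x\}\times[0,1]$ meets the edges and horizontal diagonals of the rhombi in at most three points. Let $\mathcal M$ consist of short closed intervals around their $\zeta$-coordinates, together with $0$ and $1$. For $x=0$ and $\varepsilon<1$, take $\mathcal M=[0,\varepsilon/2]\cup\{1\}$ and note that $D_n\subseteq\{\zeta<1/n\}$. In both cases, $\mathcal Z\setminus\mathcal M$ consists of at most four open intervals $\mathcal O_j$, and adding points to $\mathcal M$ makes it exactly four. For small $\delta$, the gradient $\nabla_x\phi$ exists and is constant on each $\mathcal B_\delta(x)\times\mathcal O_j$.

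Now run (3) with $g_0(x)=x^2/2$, $p=\frac14$ and $x_1=\tau_n=\frac12$. Since $\hat J_n\ge\frac14$, the penalty is inactive and $x_n=2^{-n}$. The events $|h(x_n,\zeta_n)|=c_n$ are independent and have probability $1/n$. By the second Borel–Cantelli lemma, almost surely infinitely many of them occur.

The newest sample is the nearest neighbor whenever $|\zeta-\zeta_n|<2^{-n}$, so its weight is at least $2^{-n}$. All older gradient samples have modulus at most $c_{n-1}$. Hence, almost surely,

$$|\hat G_n-\nabla\varphi(x_n)|\ge2^{-n}c_n-c_{n-1}=(2^{n-1}-1)\,c_{n-1}$$

for infinitely many $n$, and the error is unbounded.

## 4 Application to the spherical-radial decomposition

We return to the integrand (1), with $\mathcal Z=\mathbb S^{d-1}$ and $d\ge2$. The following class of sets contains that of [1, Assumption 3].

**Assumption 3.** *(Moving convex sets) The vector $\xi$ is standard Gaussian, and $K_x=R(x)K+T(x)$, where $R$ and $T$ are $C^1$ on $\mathbb R^{d_x}$ and each matrix $R(x)$ is invertible. The set $K=\{z:\tilde g(z)\le0\}$, with $\tilde g\in C^1(\mathbb R^d;\mathbb R^m)$, is compact and convex. At each point of $K$, the gradients of the active constraints are linearly independent.*

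**Definition 4.1.** *(Regular designs) A design $x$ is regular if*

* *(a) $0\in\operatorname{int}K_x$, or*
* *(b) $K$ is a $d$-dimensional polytope and no facet hyperplane of $K_x$ contains $0$.*

Both conditions are open in $x$. Every design with $\varphi(x)\ge\frac12$ satisfies (a). Indeed, if (a) fails, then $K_x$ is a bounded subset of a half-space with $0$ on its boundary, so $\varphi(x)<\frac12$.

### 4.1 Convergence at regular designs

In case (a), the next proof uses the radial function and the implicit function theorem as in [10], and the dimension count for edges as in [1, Lemma 4.2].

**Lemma 4.1.** *Under Assumption 3, let $x^*$ be regular. There are an open ball $U\ni x^*$ of regular designs and a constant $C$ such that $\phi(\cdot,v)$ is $C$-Lipschitz on $U$ for all $v$. For $\mu$-almost every $v$, the function $\phi$ is $C^1$ near $(x^*,v)$.*

*Proof.* (a) Let $B$ be the closed Euclidean unit ball. For small $U$, there are $r_0,r_1,c>0$ such that

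$$r_0B\subseteq K_x\subseteq r_1B,\qquad K_y\subseteq K_x+c\|x-y\|B\qquad(x,y\in U).$$

Convexity gives $K_y\subseteq(1+c\|x-y\|/r_0)K_x$. Hence the radial function $\rho(x,v):=\max\{r: rv\in K_x\}$ is $(cr_1/r_0)$-Lipschitz in $x$. As the reciprocal of the gauge of $K_x$, it is continuous in $v$, and therefore jointly continuous. Since $\phi=F\circ\rho$ and $F'$ is bounded, the first claim follows.

Put $G_i(x,z):=\tilde g_i\big(R(x)^{-1}(z-T(x))\big)$. By linear independence, the points of $K_{x^*}$ with two or more active constraints lie in finitely many $C^1$ manifolds of dimension $d-2$. Their directions form a $\mu$-null set. For any other $v$, exactly one constraint $i$ is active at the boundary point $z=\rho(x^*,v)v$. The nonzero vector $w=\nabla_zG_i(x^*,z)$ is an outer normal of the convex set $K_{x^*}\supseteq r_0B$ at $z$, so $\langle w,z\rangle\ge r_0\|w\|>0$. For $(x,v')$ near $(x^*,v)$, the other constraints remain inactive, whence $G_i(x,\rho(x,v')v')=0$. By the implicit function theorem, $\rho$ and thus $\phi$ are $C^1$ near $(x^*,v)$.

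(b) Write $K_x=\{z:\langle a_i(x),z\rangle\le b_i(x)\text{ for all }i\}$, with one inequality per facet and $C^1$ coefficients. On the closure of a small ball $U$, each $b_i$ has a constant nonzero sign. Put $u_i:=a_i/b_i$. For $r>0$, the condition $rv\in K_x$ reads

$$s_-:=\max_{i:\,b_i>0}\langle u_i(x),v\rangle\ \le\ \frac1r\ \le\ \min_{i:\,b_i<0}\langle u_i(x),v\rangle=:s_+,$$

where $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. Thus $\phi=\max\{0,H(s_+)-H(s_-)\}$, where $H$ is the distribution function of $1/r$. Its derivative vanishes for $s\le0$ and is a multiple of $s^{-d-1}e^{-1/(2s^2)}$ for $s>0$. It is therefore continuous and bounded, which gives the Lipschitz claim.

The vectors $u_i(x^*)$ are distinct because the facet hyperplanes are. For $v$ outside finitely many great spheres, the numbers $\langle u_i(x^*),v\rangle$ are therefore distinct, and their order persists near $(x^*,v)$. There, $\phi$ is either identically zero or equals $H(s_+)-H(s_-)$ with fixed extremal indices. In both cases it is $C^1$. $\square$

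**Corollary 4.1.** *Under Assumptions 1 and 3, almost surely on the event that all accumulation points of $(x_n)$ are regular, $\nabla\varphi(x_n)$ exists for all large $n$ and*

$$\|\nabla\varphi(x_n)-\hat G_n\|+|\varphi(x_n)-\hat J_n|\to0 .$$

*Proof.* By Lemma 4.1 and dominated convergence for difference quotients, $\varphi$ is differentiable and satisfies (2) at every regular design. On each ball $U$ of the lemma we have $\|h\|\le C$, so dominated convergence also gives continuity of $\nabla\varphi$. Thus Assumption 2 holds at every regular design.

The accumulation points of the run form a compact set. Finitely many balls $U$ cover it, and their union contains all but finitely many $x_k$. Hence the gradient samples are bounded. The function samples lie in $[0,1]$. Proposition 3.1 and Remark 3.1 now give both limits. $\square$

### 4.2 Designs that are not regular

The restriction on the accumulation points cannot simply be dropped, even for the box constraint of [1].

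**Example 4.1.** Let $K_x=x+[-1,1]^2$, $\mathcal X=[1,2]\times\{0\}$ and $x^*=(1,0)$. The origin lies on the left edge of $K_{x^*}$. Here $F(r)=1-e^{-r^2/2}=O(r^2)$. For fixed $v$ with $v_1v_2\ne0$ and $x=(1+t,s)$ near $x^*$, the left edge therefore contributes only $O(t^2)$:

$$\phi(x,v)=\begin{cases}F\Big(\min\Big\{\dfrac{2+t}{v_1},\dfrac{1+s\operatorname{sign}v_2}{|v_2|}\Big\}\Big)+O(t^2),&v_1>0,\\[2mm] O(t^2),&v_1<0.\end{cases}$$

At $x^*$, the first entry attains the minimum only if $v_1\ge2/\sqrt5$. Since $0\le F'\le e^{-1/2}$, the first component of $h(x^*,v)$ lies in $[0,1]$ for almost every $v$.

Start (3) at $x^*$, with $\lambda=1$ and $g_0$ equal to the first coordinate. By induction, almost surely the first component of every $\hat G_n$ lies in $[0,1]$, and the projection keeps $x_n=x^*$. However, with $\Phi$ the standard normal distribution function,

$$\partial_1\varphi(x^*)=\big(\Phi'(2)-\Phi'(0)\big)\big(\Phi(1)-\Phi(-1)\big)<0 .$$

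So the error stays bounded away from zero. The cause is that (2) fails at $x^*$.

**Remark 4.1.** A different obstacle occurs for a unit ball centered at $x$ with $\|x\|>1$. A ray that meets it enters and leaves at the radii $\langle x,v\rangle\pm\sqrt D$, where $D=1-\|x\|^2+\langle x,v\rangle^2$. Near the tangent directions, $\|h(x,v)\|$ grows like $D^{-1/2}$. The uniform bound used in [1] is then unavailable, and Corollary 4.1 makes no claim about runs that accumulate at such designs.

## 5 Conclusion and outlook

On a compact design set, with bounded gradient samples and a continuous full gradient satisfying (2), the approximation property of CSG needs only joint continuity almost everywhere at each limit design. The proof consists of a hitting-time identity and dominated convergence along subsequences. For the Gaussian SRD under Assumption 3, the property holds in particular on almost every run whose accumulation points satisfy $\varphi\ge\frac12$. We leave open whether it holds for the iteration (3) when the limiting set is curved and does not contain the mean.
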